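# Contrastive training merges features below width $d\log^2 d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pokle, Tian, Li and Risteski separated contrastive from non-contrastive learning in a sparse coding model with $d$ features and $d$ ReLU neurons. Every global minimum of the contrastive loss is the ground truth, while the non-contrastive loss has many bad ones. We ask whether contrastive training finds the ground truth in that model, and show that it does not. From a random start, at every fixed temperature, gradient flow sends $d^{1-o(1)}$ pairs of distinct features to identical representations. Non-contrastive training from the same start keeps all features linearly independent. We also determine how much width repairs the failure: with $d(\log d)^\beta$ neurons, contrastive training succeeds if $\beta\ge2$ and fails if $\beta<2$. The contrastive loss has bad local minima on both sides of this threshold.

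## 1 Introduction

Negative samples are meant to keep the representations of different inputs apart. Pokle et al. (2022) gave a clean instance of their benefit. For one-hot inputs, random masking and a ReLU layer with unit columns, the contrastive loss is minimized only by permutation matrices. The non-contrastive loss is minimized by every nonnegative matrix.

That comparison concerns global minima, and their theorems on training concern only the non-contrastive loss. This leaves a question open: *does the contrastive loss have bad minima of its own in this model, and does training reach the ground truth?*

We show that bad local minima exist and that training fails. If the two methods are judged by the information that the trained encoder retains, their order is reversed. Contrastive training makes some features indistinguishable, and non-contrastive training does not.

One might expect $d\log d$ neurons to suffice, since the coupon collector bound then gives each feature a neuron on which it starts ahead of all others. The correct power of the logarithm is two. The obstruction is an unusually large initial weight, which through column normalization causes its feature to give up all other neurons too early.

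## 2 Overview of Results

We keep the model of Theorem 1 of Pokle et al. (2022) and allow any width $m\ge d$.

### 2.1 Landscape analysis

**Theorem (informal).** *The contrastive loss has bad local minima at every width. At any local minimum, a feature that shares a neuron with another feature uses at most $\max(1,\tau^2)$ neurons, where $\tau$ is the inverse temperature. For $m=d$ and $\tau>9$, some bad minima are strict and have full rank.*

### 2.2 Training dynamics analysis

Our main result concerns gradient flow from a random start, with $m=\lceil d(\log d)^\beta\rceil$.

- **(Negative result)** For $\beta<2$, contrastive training permanently merges $d^{1-o(1)}$ pairs of features.
- **(Positive result)** For $\beta\ge2$, it converges to the ground truth.

The exponent comes from a race. Training soft-thresholds each column of the Gaussian initialization, at a speed proportional to the norm of what remains. With $k$ entries remaining, that norm is typically about $\sqrt{k/\log d}$. In a few columns, one entry exceeds the rest by nearly $\sqrt{\log d}$. Once $k\ll\log^2d$, this entry dominates the norm, so the column accelerates and loses its other entries. Features are safe once they own neurons, which happens at $k\approx m/d$.

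## 3 Related Work

**Minimizers of contrastive losses.** Wang and Isola (2020) study the limit of infinitely many negatives. Nonnegativity is known to select orthogonal or axis-aligned global optima for several objectives (Pokle et al., 2022; Kini et al., 2024; Wang et al., 2024; Zhou and Klindt, 2026). These results do not determine which points training reaches.

**Training dynamics.** Wen and Li (2021) prove that contrastive SGD learns a sparse coding dictionary, in a different model with symmetric activations and polynomial overparameterization. Liao et al. (2026) treat imbalanced features. Tian (2022) studies ReLU networks on one-hot data and observes that weights stick at zero, a property we also use. We know of no earlier upper and lower bounds that match in the logarithmic exponent for the width that contrastive training needs.

**Collisions caused by initialization.** The closest mechanism is the incidental polysemanticity of Lecomte et al. (2023). In an $\ell_1$-regularized autoencoder, each feature keeps its largest initial weight, and a birthday calculation predicts on the order of $d^2/m$ shared neurons. Our negative result also ends with a birthday calculation. Here, however, sparsification is caused by the interaction between features, so we must control the coupled system. The resulting threshold is far below $d^2$.

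## 4 Problem Setup

**Notation.** Let $\mathcal U$ be the set of $m\times d$ matrices with unit columns. Indices $i,j$ denote features (columns), and $a,b$ denote neurons (rows). We write $v_i=\mathrm{ReLU}(W_{*i})$. Feature $i$ *uses* neuron $a$ if $v_{ia}>0$. A neuron is *private* if exactly one feature uses it.

**Data, augmentation and architecture.** The input $x$ is uniform on $\{e_1,\dots,e_d\}$. Each view keeps each coordinate independently with probability $\alpha\in(0,1]$. The encoder is $x\mapsto\mathrm{ReLU}(Wx)$ with $W\in\mathcal U$.

**Loss functions.** The contrastive loss of Pokle et al. is
$$-\mathbb E\log\frac{e^{\tau S^+}}{e^{\tau S^+}+\sum_{x'\in\mathbb B}e^{\tau S^-}}.$$
Here $S^+$ is the inner product of the encodings of two views of $x$, and $S^-$ pairs the first view with a view of $x'\ne x$. Subtract $\log|\mathbb B|$ and let $|\mathbb B|\to\infty$. The limit is $\alpha^2F/d$, where
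$$F(W)=\sum_i\Big(-\tau\|v_i\|^2+\frac1\alpha\log Z_i\Big),\qquad Z_i=1-\alpha+\frac{\alpha}{d-1}\sum_{j\ne i}e^{\tau\langle v_i,v_j\rangle}.$$
Since $\|v_i\|\le1$ and $Z_i\ge1$, the global minima for $m\ge d$ are the nonnegative matrices whose columns have disjoint supports. We call them the *ground truth*. For $m=d$ they are the permutation matrices. Up to a positive affine transformation, the non-contrastive loss is $F_{\rm non}=-\sum_i\|v_i\|^2$.

**Training.** The columns start independent and uniform on the sphere, and follow the gradient flow on $\mathcal U$ with $\mathrm{ReLU}'(0)=0$. Put
$$\omega_{ij}=\frac{\tau e^{\tau\langle v_i,v_j\rangle}}{d-1}\Big(\frac1{Z_i}+\frac1{Z_j}\Big),\qquad \Lambda_i=2\tau(1-\|v_i\|^2)+\sum_{j\ne i}\omega_{ij}\langle v_i,v_j\rangle\ge0 .$$
Then $\partial F/\partial v_i=-2\tau v_i+\sum_{j\ne i}\omega_{ij}v_j$, and the flow of $F$ is
$$\dot W_{ai}=\begin{cases}\Lambda_iW_{ai}-\sum_{j\ne i}\omega_{ij}v_{ja},&W_{ai}>0,\\ (\Lambda_i-2\tau)W_{ai},&W_{ai}\le0.\end{cases}\tag{1}$$
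An entry that reaches zero stays there, so the solution is smooth apart from at most $md$ times. No other convention for $\mathrm{ReLU}'(0)$ would revive the entry, because $\partial F/\partial v_{ia}\ge0$ when $v_{ia}=0$.

## 5 Results

### 5.1 Landscape analysis

**Theorem 1 (local minima of the contrastive loss).** *Fix $\tau>0$ and $\alpha\in(0,1]$.*

*(a) At every local minimum of $F$ on $\mathcal U$, a feature that shares a neuron with another feature uses at most $\max(1,\tau^2)$ neurons.*

*(b) Let $k=1$ or $2\le k<\tau^2$. For all large $d$ and every $m\ge d$, there is a non-global local minimum at which such a feature uses exactly $k$ neurons.*

*(c) Let $\tau>9$ and let $m=d$ be large. There is an invertible strict local minimum in which every row and column has exactly three nonzero entries, all equal to $1/\sqrt3$.*

Part (c) gives non-collapsed bad minima of the contrastive loss. The proof is in Appendix A.

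### 5.2 Training dynamics analysis

**Theorem 2 (width threshold).** *Fix $\tau>0$, $\alpha\in(0,1]$ and $\beta\ge0$, and let $m=\lceil d(\log d)^\beta\rceil$. The following hold with probability tending to one as $d\to\infty$.*

*(a) If $\beta<2$, there are $d^{1-o(1)}$ disjoint pairs $\{i,i'\}$ for which, under the flow of $F$, the columns $W_{*i}$ and $W_{*i'}$ converge to the same standard basis vector.*

*(b) If $\beta\ge2$, the flow of $F$ converges to a global minimum.*

*(c) For every $\beta$, the flow of $F_{\rm non}$ converges to a nonnegative matrix of rank $d$.*

**Remark 1.** The case $\beta=0$ is the setting of Pokle et al. After non-contrastive training, a linear map recovers the input exactly. In the limit of contrastive training, no decoder can.

**Remark 2.** The theorem is asymptotic. It does not conflict with their successful contrastive experiments, which use small $d$, a random dictionary and a different activation.

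The proof is in Appendix B. Its main step follows the coupled flow from the dense initialization until, in case (b), a typical neuron is used by only about $(\log\log d)^{0.1}$ features.

## 6 Conclusion

In this model, negative samples make every global minimum correct, but training reaches one only at width $d(\log d)^{2}$, up to lower-order terms in the exponent. Our results concern the population gradient flow with one-hot inputs, and we do not analyze stochastic gradients. We also leave open whether a constant fraction of the features is merged when $m=d$.

## References

- G. R. Kini, V. Vakilian, T. Behnia, J. Gill, C. Thrampoulidis. Symmetric neural-collapse representations with supervised contrastive loss: the impact of ReLU and batching. ICLR, 2024.
- V. Lecomte et al. What causes polysemanticity? An alternative origin story of mixed selectivity from incidental causes. arXiv:2312.03096, 2023.
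- H. Liao, Y. Zhou, S. Zhang, M. Wang, S. Zhang. Theoretical analysis of contrastive learning under imbalanced data: from training dynamics to a pruning solution. arXiv:2602.10357, 2026.
- A. Pokle, J. Tian, Y. Li, A. Risteski. Contrasting the landscape of contrastive and non-contrastive learning. arXiv:2203.15702, 2022.
- Y. Tian. Understanding deep contrastive learning via coordinate-wise optimization. arXiv:2201.12680, 2022.
- T. Wang, P. Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. arXiv:2005.10242, 2020.
- Y. Wang, Q. Zhang, Y. Guo, Y. Wang. Non-negative contrastive learning. arXiv:2403.12459, 2024.
- Z. Wen, Y. Li. Toward understanding the feature learning process of self-supervised contrastive learning. arXiv:2105.15134, 2021.
- J. Zhou, D. Klindt. Complete or sparse: a tale of two identifiabilities. arXiv:2610.20851, 2026.

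---

# Supplementary Material

## A LANDSCAPE ANALYSIS

### A.1 Proof of Theorem 1(a)

Let $v_i=\rho y$, where $\rho\le1$ and $y$ is a unit vector with support $S$ of size $k$. Vary $y$ on the unit sphere of $\mathbb R^S$, keeping all other entries fixed.

The loss is concave and strictly increasing in the numbers $e^{\tau\langle v_i,v_j\rangle}$, $j\ne i$, so it lies below its linearization in them. Hence $y$ locally minimizes $\sum_{j\ne i}c_je^{\tau\langle y,z_j\rangle}$, where $c_j>0$ and $z_j=\rho\,v_j|_S\in[0,1]^S$.

Let $\mathbb E$ average over $j$ with weights proportional to the terms of this sum. The first-order condition is $\mathbb Ez=\gamma y$. Here $\gamma=\mathbb E\langle y,z\rangle>0$, because $i$ shares a neuron. The second-order condition is $\tau\mathbb E\langle\xi,z\rangle^2\ge\gamma$ for every unit $\xi\perp y$.

Sum this over an orthonormal basis of $y^\perp$. Using $\langle y,z\rangle^2\ge\sum_ay_a^2z_a^2$ and $z_a^2\le z_a$, we get
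$$(k-1)\gamma\le\tau\,\mathbb E\big(\|z\|^2-\langle y,z\rangle^2\big)\le\tau\,\mathbb E\sum_az_a(1-y_a^2)=\tau\gamma\sum_a(y_a-y_a^3).$$
By Cauchy–Schwarz, $\sum y_a\le\sqrt k$ and $\sum y_a^3\ge1/\sum y_a$. Thus $k-1\le\tau(k-1)/\sqrt k$, so $k=1$ or $k\le\tau^2$. ∎

### A.2 Proof of Theorem 1(b) and (c)

**Lemma 1.** *Let $W\in\mathcal U$ be nonnegative with no zero row, and suppose $\sum_{j\ne i}\langle v_i,v_j\rangle<(d-1)e^{-\tau}$ for all $i$. If $W$ is a (strict) local minimum among matrices in $\mathcal U$ with the same support, it is a (strict) local minimum on $\mathcal U$.*

*Proof.* Since $\omega_{ij}\le2\tau e^\tau/(d-1)$, we have $\langle\partial F/\partial v_i,v_i\rangle<0$ near $W$. So replacing the columns of a nearby matrix by their normalized positive parts decreases $F$.

Near $W$ we also have $\partial F/\partial v_{ia}\ge c>0$ for entries outside the support of $W$, because another feature uses $a$. Shrink the vector $z$ of these entries linearly to zero, rescaling the remaining entries to preserve unit norms. Then $F$ decreases at rate at least $c\|z\|_1-O(\|z\|^2)$.

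Each step is a strict decrease unless it does nothing. The result is near $W$ and has the same support. ∎

In both constructions below, $\sum_{j\ne i}\langle v_i,v_j\rangle$ is bounded, so Lemma 1 applies for large $d$.

**Part (b).** Take the columns $e_1,\dots,e_k$ and $(e_1+\dots+e_k)/\sqrt k$. Give the other columns disjoint supports that cover the remaining neurons. With these supports fixed, $F$ depends only on the squared entries $s_a$ of column $k+1$:
$$\alpha F=\text{const}+\log\Big(1+\epsilon\sum_af(s_a)\Big)+\sum_a\log\big(1+\epsilon f(s_a)\big),$$
where $f(s)=e^{\tau\sqrt s}-1$ and $\epsilon=\alpha/(d-1)$.

For $k=1$ this is constant. For $2\le k<\tau^2$ we have $f''(1/k)>0$. So $f$ and, for large $d$, also $\log(1+\epsilon f)$ are convex near $1/k$. Jensen's inequality shows that $s_a\equiv1/k$ is a local minimum.

**Part (c).** Let column $i$ equal $y=1/\sqrt3$ on the neurons $i,i+1,i+3$ modulo $d$. For $d\ge7$, two columns share at most one neuron. This circulant matrix is invertible. Indeed, $1+z+z^3=0$ with $|z|=1$ would force both $z$ and $z^3$ to be primitive cube roots of unity.

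Perturb the nonzero entries by $\xi_{ia}$. The norm constraints give $\sum_{i,a}\xi_{ia}=-\|\xi\|^2/(2y)$. Expanding the six ordered pairs on each neuron gives
$$\sum_i\Delta Z_i=\frac{\alpha e^{\tau/3}}{d-1}\Big[\tau\Big(\frac\tau3-3\Big)\|\xi\|^2+\Big(\tau+\frac{\tau^2}3\Big)\sum_a\Big(\sum_i\xi_{ia}\Big)^2+O(\|\xi\|^3)\Big].$$
Also $\sum_i(\Delta Z_i)^2=O(\|\xi\|^2/d^2)$. All $Z_i$ have the same unperturbed value $Z$, so
$$\alpha\,\Delta F=Z^{-1}\sum_i\Delta Z_i-O(\|\xi\|^2/d^2).$$
For $\tau>9$ and large $d$, this is positive for all small $\xi\ne0$. ∎

## B TRAINING DYNAMICS

The constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\tau,\alpha,\beta$. Terms $o(\cdot)$ refer to $d\to\infty$ and are uniform in indices and levels.

### B.1 Scales and initialization

Write $W_{*i}(0)=g_i/\|g_i\|$, with independent standard Gaussians $g_{ia}$, and let $g_i^-$ be the negative part of $g_i$. Put
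$$L=\log d,\qquad w=L^{-1/2},\qquad\lambda=m/d.$$
For a *level* $s\ge-2$, let $\psi_0(s)=\Pr(g>s)$ and $\psi_r(s)=\mathbb E(g-s)_+^r$, and define
$$u=1+|s|,\qquad\chi=-\psi_0'/\psi_0,\qquad B=\psi_1/\psi_2,\qquad\ell=d\psi_0,\qquad k=m\psi_0.$$
Thus $\ell$ and $k$ are the expected numbers of entries above the level in a row and in a column. The hazard rate $\chi$ is increasing, and the standard Gaussian tail estimates give
$$\chi\asymp B\asymp u,\qquad\psi_r\asymp\psi_0/u^r\ \ (r\le4),\qquad B/\chi\to\tfrac12\ \text{ as }s\to\infty.\tag{B.1}$$
Define $\theta_*$ by $k(\theta_*)=1$. Integrating $\chi$ gives
$$\theta_*-s\le C\log k(s)/u(s)\qquad(s\le\theta_*).\tag{B.2}$$
Below $\theta_*$ we have $uw\le C$, so a shift by $O(w)$ changes each $\psi_r$ by a bounded factor. At levels with $|\log\ell|=O(\log L)$ we have $u\asymp1/w$. There, raising the level by $yw$ with $0\le y\le L$ multiplies $\psi_0$ by $e^{-\Theta(y)}$.

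Define $\theta_0$ by $\ell(\theta_0)=L^{10}$, so that $\theta_*-\theta_0\le Cw\log L$. Split off the largest weights by setting
$$\hat g_{ia}=\min(g_{ia},\theta_*),\qquad T_i=w^{-1}\sum_a(g_{ia}-\theta_*)_+.$$
We follow the flow up to a level $\theta_1$, and write $\ell_1=\ell(\theta_1)$ and $k_1=k(\theta_1)$.

- **Wide case ($\beta\ge2$).** Take $\ell_1=(\log L)^{0.1}$. No column is called exceptional.
- **Narrow case ($\beta<2$).** Let $\varepsilon=\min\{0.02,(2-\beta)/8\}$ and $k_1=L^{2-4\varepsilon}$. Then $\lambda\le2L^{2-8\varepsilon}$ and $\ell_1\ge L^{4\varepsilon}/2$. Column $i$ is *exceptional* if $T_i>L^{0.9}$. Define $\theta_e\in(\theta_0,\theta_1)$ by $k(\theta_e)=L^3$.

In both cases $\ell_1\ge(\log L)^{0.1}$ and $k_1\ge L^{1.92}$. For a small constant $\nu_0$ chosen in B.3, our error tolerance is
$$\nu(s)=\nu_0(\ell_1/\ell(s))^{0.4}=\nu_0(k_1/k(s))^{0.4}.$$
Let $\sigma_a$ be the first level $s\ge-1$ at which row $a$ is irregular, meaning
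$$\Big|\sum_j(g_{ja}-s)_+^r-d\psi_r(s)\Big|\ge\ell(s)^{-0.4}\,d\psi_r(s)\quad\text{for }r=1\text{ or }2.$$
Note that $\ell^{-0.4}=o(\nu)$. Finally, let $H$ be the bipartite graph that joins $i$ to $a$ when $g_{ia}>\theta_0-w$.

**Lemma 2 (initialization).** *With probability $1-o(1)$, the following hold for all $i,j,a$ and all $s\in[-1,\theta_1+w]$.*

1. *Up to an error $o(\nu(s))\,m\psi_2(s)$, the sum $\sum_a(\hat g_{ia}-s)_+(\hat g_{ja}-s)_+$ equals $m\psi_2(s)$ if $i=j$, and $m\psi_1(s)^2$ otherwise. Also $\|g_i^-\|^2=(1+o(\nu(0)))\,m/2$.*
2. *$T_i\le CL$ and $\sigma_a>\theta_0+w$.*
3. *At most $C\lambda e^{-c\ell(s)^{0.2}}+CL$ neurons $b$ satisfy both $\sigma_b\le s$ and $g_{ib}>\sigma_b-2w$.*
4. *In the narrow case, all degrees in $H$ are at most $L^{13}$, and at most $de^{-cL^{0.9}}$ columns are exceptional. Each non-exceptional column has at most $2L$ neighbors that are adjacent to an exceptional column.*

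The proof is in Appendix C. The arguments about the flow below take place on this event.

### B.2 The flow as soft thresholding

Define a deterministic reference trajectory by $\theta(0)=0$, $\zeta(0)=1$ and
$$\dot\theta=\bar\omega\,d\,\psi_1(\theta),\qquad\dot\zeta=-(\bar\omega+2\tau)\zeta,$$
where
$$N^2=m\psi_2(\theta)+\frac{m\zeta^2}2,\qquad q=\frac{m\psi_1(\theta)^2}{N^2}\le\psi_0(\theta),\qquad\bar\omega=\frac{2\tau}{d-1}\cdot\frac{e^{\tau q}}{1-\alpha+\alpha e^{\tau q}}.$$
Set $\omega_{ii}=\bar\omega$. At all times, $\omega_{ij}\asymp\bar\omega\asymp1/d$. Define
$$N_i=\|g_i\|\exp\Big(-\int_0^t(\bar\omega+\Lambda_i)\Big),\qquad\theta_{ia}=\int_0^tN_i\sum_j\omega_{ij}v_{ja},\qquad x_{ia}=N_iv_{ia}.$$
By (1), a positive entry satisfies $\dot x_{ia}=-\dot\theta_{ia}$, and a negative entry equals $\zeta g_{ia}/N_i$. Therefore
$$x_{ia}=(g_{ia}-\theta_{ia})_+,\qquad N_i^2=\|x_i\|^2+\zeta^2\|g_i^-\|^2.\tag{B.3}$$
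Each $\theta_{ia}$ is nondecreasing and each $N_i$ is nonincreasing.

From now on we use $\theta$ as the clock and write $'$ for $d/d\theta$. Put
$$P=\frac{d\,\psi_1}{N},\qquad n_i=\frac{N_i}N,\qquad p_a=\frac1P\sum_jv_{ja}=\frac1{d\,\psi_1}\sum_j\frac{x_{ja}}{n_j}.$$
For all $i$ and $a$,
$$\theta_{ia}'=\frac{n_i}P\sum_j\frac{\omega_{ij}}{\bar\omega}v_{ja}\asymp n_ip_a.\tag{B.4}$$
Since $\dot\theta\le C\psi_1$, crossing $[\theta_0-w,\theta_0]$ takes time at least $d^{0.9}$. Hence on $[\theta_0,\theta_1]$,
$$\zeta\le e^{-2\tau d^{0.9}},\qquad N\asymp w\sqrt k,\qquad P\asymp\sqrt k/\lambda.\tag{B.5}$$

### B.3 Most thresholds follow the reference

We stop tracking a few indices as the flow proceeds. Exceptional columns *retire* at $\theta_e$. Neuron $a$ retires at the first $\theta$ for which either $\theta+w\ge\sigma_a$ or
$$\sum_{j\text{ retired}}\Big(\frac{v_{ja}}P+\frac{(g_{ja}-\theta+w)_+}{d\,\psi_1}\Big)\ge\nu.\tag{B.6}$$
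An index is *live* before it retires. Retirement is only bookkeeping and does not alter the flow. By Lemma 2(2), every index is live at $\theta_0$.

**Lemma 3.** *For $\theta\le\theta_1$ and all live $i,a$, we have $|\theta_{ia}-\theta|\le w$ and $n_i,p_a\in[\frac12,2]$.*

*Proof.* Decompose
$$\theta_{ia}=\theta+R_i+Q_a+Y_{ia},\qquad R_i'=n_i-1,\qquad Q_a'=p_a-1,$$
with $R_i,Q_a,Y_{ia}$ starting at zero. We use the barrier
$$\delta=\delta_0w\,(\ell_1/\ell)^{1/3}e^{-K\psi_0},\qquad\delta'=\chi\big(\tfrac13+K\psi_0\big)\delta.$$
We choose, in this order, a small constant $\eta$, a large $K$, a small $\delta_0\le1/3$ and a small $\nu_0$.

We have $u\delta\le C\delta_0$. Moreover,
$$\frac{\nu}{u\delta}\le\frac{\nu_0e^K}{\delta_0}\cdot\frac{(\ell_1/\ell)^{1/15}}{uw}\le\frac{\nu_0e^K}{\delta_0},$$
because either $uw\ge1$ or $\ell\ge d^{0.4}$. So the last two constants can be chosen to give
$$u^2\delta^2+\nu\le\eta^2u\delta.\tag{B.7}$$

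We claim that, for live indices,
$$|R_i|<\delta,\qquad|Q_a|<\delta,\qquad|Y_{ia}|<\eta\delta.\tag{B.8}$$
Fix a level $\theta$ up to which these hold with weak inequalities. We show that any quantity touching its barrier at $\theta$ moves outward more slowly than the barrier does. All the quantities are continuously differentiable, so this rules out a first violation.

*Step 1: columns.* Let $i$ be live. Define $\tilde x_{ia}=(\hat g_{ia}-\tilde\theta_{ia})_+$, where $\tilde\theta_{ia}=\theta_{ia}$ for live $a$ and $\tilde\theta_{ia}=\theta+R_i$ for retired $a$. We first show that
$$\|x_i-\tilde x_i\|=o(\nu)N.\tag{B.9}$$

Truncating $g$ changes $x_i$ by at most $wT_i\le CNT_i/\sqrt k$ in norm. We have $T_i/\sqrt k=o(\nu)$ in each possible situation:

- In the wide case, $T_i\le CL$ and $k\ge L^2\ell$.
- In the narrow case before $\theta_e$, $T_i\le CL$ and $Lk^{-0.1}k_1^{-0.4}\le L^{-0.06}$.
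- In the narrow case from $\theta_e$ on, $T_i\le L^{0.9}=o(\sqrt{k_1})$.

Now suppose $a$ retired at level $t_a\le\theta$. Both $\theta_{ia}$ and $\tilde\theta_{ia}$ are at least $t_a-w$. So exchanging them changes the truncated entry by at most $(\hat g_{ia}-t_a+w)_+\le Cw\log L$.

Entries outside $H$ vanish from $\theta_0$ on, so (B.6) can retire only neighbors of exceptional columns. By Lemma 2(3) and (4), at most $C\lambda e^{-c\ell^{0.2}}+CL$ entries of column $i$ are affected. Their total squared change, divided by $N^2$, is at most
$$C(\log L)^2\big(e^{-c\ell^{0.2}}+L/k\big)=o(\nu^2).$$
This proves (B.9).

Every $\tilde\theta_{ia}$ lies within $(1+\eta)\delta$ of $\theta+R_i$. For $|y|\le w$,
$$\psi_2(\theta+y)/\psi_2(\theta)=1-2By+O(u^2y^2).$$
Combine this with (B.3), (B.7), (B.9), Lemma 2(1) and $m\psi_2\le N^2$. We obtain
$$1-B(\delta+R_i)-C\eta u\delta\le n_i\le1+B(\delta-R_i)+C\eta u\delta.\tag{B.10}$$
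In particular $n_i=1+O(u\delta)$. If $R_i=\pm\delta$, then $\pm R_i'\le C\eta u\delta<\delta'$ for small $\eta$.

*Step 2: neurons.* Let $a$ be live. Its row is regular up to $\theta+w$, and the sum in (B.6) is below $\nu$. Hence $p_a=1+O(u\delta)$.

Suppose $Q_a=\delta$. For live $j$, put $r_j=\delta+R_j\in[0,2\delta]$ and $X_j=(g_{ja}-\theta+\eta\delta)_+$. By (B.10) and the inequality $y-1\le y^2/4$,
$$\frac{x_{ja}}{n_j}\le(1+C\eta u\delta)(X_j-r_j)_+(1+Br_j)\le(1+C\eta u\delta)\Big(X_j+\frac\delta2B^2X_j^2\Big).$$
Sum over $j$, using row regularity and $B^2\psi_2/\psi_1=B$. This gives $Q_a'\le B\delta/2+C\eta u\delta$.

Suppose instead $Q_a=-\delta$. Put $r_j=\delta-R_j$ and $X_j=(g_{ja}-\theta-\eta\delta)_+$. For live $j$ with $X_j>0$,
$$\frac{x_{ja}}{n_j}\ge(1-C\eta u\delta)\frac{X_j+r_j}{1+Br_j}\ge(1-C\eta u\delta)\Big(X_j-\frac\delta2B^2X_j^2\Big).$$
Since $a$ is live, retired columns contribute at most $\nu d\psi_1$ to $\sum_jX_j$. Hence $-Q_a'\le B\delta/2+C\eta u\delta$.

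By (B.1), $B/2\le\chi(0.3+K\psi_0)$ for all $\theta\ge0$ once $K$ is large. Since $0.3<1/3$, the outward speed is below $\delta'$ in both cases when $\eta$ is small.

*Step 3: the remainder.* For distinct live columns, Lemma 2(1), (B.9) and (B.10) give
$$\langle v_i,v_j\rangle=q(1+O(u\delta))+o(\nu).$$
The fraction of retired columns is $o(\nu)$ by Lemma 2(4). It follows that $\omega_{ij}/\bar\omega=1+O(\psi_0u\delta+\nu)$ for live $i,j$.

On a live neuron, retired columns contribute $O(\nu)$ to (B.4). So, for live $i$ and $a$,
$$|Y_{ia}'|\le|(n_i-1)(p_a-1)|+C(\psi_0u\delta+\nu)\le C(\eta^2+\psi_0)u\delta.$$
This is less than $\eta\delta'$ when $\eta$ is small and $K$ is a large multiple of $1/\eta$.

This proves (B.8). The lemma follows because $3\delta\le w$ and $u\delta\le\eta^2$. ∎

### B.4 Proof of Theorem 2(b)

In the wide case all columns stay live, so $n_j\asymp1$ for all $j$ up to $\theta_1$.

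**Every feature acquires a private neuron.** Let $A=\sqrt{\log L}$, so that $\ell_1=A^{0.2}$. Define $\theta_A<\theta_1<\theta^\circ$ by $\ell(\theta_A)=A^4$ and $\ell(\theta^\circ)=1/4$. Call $(i,a)$ *favorable* if
$$g_{ia}\in[\theta^\circ+Aw,\ \theta^\circ+2Aw],\qquad g_{ja}\le\theta^\circ\ \text{ for all }j\ne i,\qquad\sigma_a>\theta_A+w.$$
The first condition has probability at least $e^{-CA}/d$. Given $g_{ia}$, the second has probability at least $3/4$, and the third has probability $1-o(1)$ by Lemma 4 in Appendix C. Rows are independent. So every feature has a favorable neuron, except with probability at most $d\exp(-\lambda e^{-CA}/2)=o(1)$.

Fix a favorable pair and let $I(\theta)=\int_{\theta_A}^\theta p_a$. At $\theta_A$, Lemma 3 gives $x_{ia}\ge Aw$ and $x_{ja}\le Cw\log A$ for $j\ne i$. By (B.4), every threshold on this neuron then advances by $\asymp I$.

As long as some $j\ne i$ uses $a$, we therefore have $I\le Cw\log A$. Hence $x_{ia}\ge Aw/2$ and $p_a\ge cA/\ell$. If this lasted until $\theta_1$, integrating over $[\theta_1-w,\theta_1]$ would give $I\ge cwA^{0.8}$, a contradiction. So all other features leave $a$ while $x_{ia}>0$.

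**Convergence.** Once $a$ is private to $i$, equation (1) reads $\dot v_{ia}=\Lambda_iv_{ia}$. Since $v_{ia}\le1$, we get $\int_0^\infty\Lambda_i\,dt<\infty$.

For every $b$, the quantity $v_{ib}\exp(-\int_0^t\Lambda_i)$ is nonincreasing, so every $v_i$ converges. Then $\Lambda_i$ converges too, and its limit must be zero. By the definition of $\Lambda_i$, the limiting vectors $v_i$ are orthonormal. The negative parts of the columns therefore vanish, and $W$ converges to a global minimum. ∎

### B.5 Proof of Theorem 2(a)

Let $\Delta=L^{1-\varepsilon}$. Column $i$ is a *spike at $a$* if $g_{ia}\ge\theta_*+\Delta w$ and $g_{ib}\le\theta_*$ for all $b\ne a$. Spikes are exceptional. Two spikes $i,i'$ at the same neuron $a$ are *twins*. Twins are *clean* if both of the following hold:

- No other exceptional column is adjacent to $a$ in $H$, and $g_{ja}\le\theta_*+w\log L$ for $j\notin\{i,i'\}$.
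- Every neighbor $b\ne a$ of $i$ or $i'$ has exactly one exceptional neighbor and satisfies $\sigma_b>\theta_1+w$.

Distinct clean pairs are disjoint.

**There are many clean twins.** Each column is independently a spike with probability $\pi=e^{-\Theta(\Delta)}=d^{-o(1)}$, at a uniformly random neuron. The number $X$ of twin pairs satisfies
$$\mathbb EX=\binom d2\frac{\pi^2}m=d^{1-o(1)},\qquad\operatorname{Var}X\le\mathbb EX+\frac{d^3\pi^3}{m^2}=o\big((\mathbb EX)^2\big).$$

Condition on $i,i'$ being twins at $a$. With probability $1-o(1)$, each has at most $L^{13}$ neighbors and they share only $a$. Now condition on both columns.

- By (C.1), a given neuron has another exceptional neighbor with probability at most $e^{-cL^{0.9}}$.
- By Lemma 4 and (B.2), a given $b\ne a$ has $\sigma_b\le\theta_1+w$ with probability at most $Ce^{-c\ell_1^{0.2}}$.
- Another entry of row $a$ exceeds $\theta_*+w\log L$ with probability at most $L^{-c}$.

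Since $\ell_1\ge L^{4\varepsilon}/2$, a union bound shows that the pair is clean with probability $1-o(1)$. The inequalities of Chebyshev and Markov now give $d^{1-o(1)}$ clean pairs with probability $1-o(1)$.

**A clean twin loses all its other neurons.** Let $i$ be a clean twin at $a$. At $\theta_0$ we have $x_{ia}\ge\Delta w$, and $x_{ib}\le Cw\log L$ for $b\ne a$. Let $\theta^\dagger$ be the first level in $[\theta_0,\theta_1]$ at which one of the following occurs:

1. $x_{ib}=0$ for all $b\ne a$;
2. $x_{ia}=\Delta w/2$;
3. $\theta=\theta_1$.

We rule out the second and third alternatives. We may assume $\theta^\dagger>\theta_0$.

On $[\theta_0,\theta^\dagger]$ we have $N_i\ge\Delta w/2$, so $v_{ib}\le C\log L/\Delta$ for $b\ne a$. For a neighbor $b\ne a$ of $i$, the sum in (B.6) is then at most
$$C\log L\Big(\frac{\lambda}{\Delta\sqrt k}+\frac1\ell\Big)=o(\nu),$$
because $\lambda/(\Delta\sqrt{k_1})\le2L^{-5\varepsilon}$. These neurons therefore stay live, and $p_b\ge1/2$.

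At least one entry $x_{ib}$ with $b\ne a$ is positive throughout $[\theta_0,\theta^\dagger)$. Applying (B.4) to it gives
$$\int_{\theta_0}^{\theta^\dagger}n_i\,d\theta\le Cw\log L.\tag{B.11}$$

Next we bound the decrease of $x_{ia}$. We have $p_a\le2/P+p_a^\circ$, where $p_a^\circ$ is the contribution of the columns other than the twins. Those that use $a$ are live and start with entries at most $Cw\log L$. By (B.4), these entries decrease at rate at least $cp_a^\circ$ until they vanish. Hence $\int_{\theta_0}^{\theta_1}p_a^\circ\le Cw\log L$.

Also $n_i\le2$ up to $\theta_e$. Since $N_i$ is nonincreasing, afterwards
$$n_i\le2N(\theta_e)/N(\theta_1)\le CL^{0.54}.$$
By (B.4), (B.5) and (B.11), the decrease of $x_{ia}$ on $[\theta_0,\theta^\dagger]$ is at most
$$C\int_{\theta_0}^{\theta^\dagger}n_i\Big(\frac2P+p_a^\circ\Big)d\theta\le Cw\log L\Big(\frac\lambda{\sqrt{k_1}}+L^{0.54}\Big)=o(\Delta w).$$
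This excludes the second alternative.

If $\theta^\dagger=\theta_1$, then $n_i\ge c\Delta/\sqrt{k_1}=cL^\varepsilon$ on $[\theta_1-w,\theta_1]$. This contradicts (B.11) and excludes the third.

**The merger is permanent.** At $\theta^\dagger$, feature $i$ uses only $a$, and $v_{ia}=1-o(1)$ by (B.3) and (B.5). From then on, (1) gives
$$\dot v_{ia}=(1-v_{ia}^2)\Big(2\tau v_{ia}-\sum_{j\ne i}\omega_{ij}v_{ja}\Big).$$
Only neighbors of $a$ in $H$ can still use it, so the sum is at most $CL^{13}/d$. Thus $W_{*i}\to e_a$. The same argument applies to the other twin. ∎

### B.6 Proof of Theorem 2(c)

The flow of $F_{\rm non}$ only rescales the positive and negative parts of each column, and the ratio of their norms grows as $e^{2t}$. So $W_{*i}\to(g_i)_+/\|(g_i)_+\|$ whenever $(g_i)_+\ne0$.

The positive entries in the first $d$ rows form a random bipartite graph of density $1/2$, which has a perfect matching with probability $1-o(1)$. Given such a sign pattern, the corresponding minor of $\big((g_{ia})_+\big)$ is a nonzero polynomial in continuously distributed variables. It is therefore nonzero almost surely. ∎

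## C TECHNICAL LEMMAS

**Lemma 4 (regular rows).** *For $-1\le s\le\theta_1+w$,*
$$\Pr(\sigma_a\le s)\le Ce^{-c\ell(s)^{0.2}}.$$
*The bound also holds conditionally on one or two entries of the row, provided each of them satisfies $u(t)(g-t)_+=o(\ell(t)^{0.3})$ uniformly for $t\in[-1,s]$.*

*Proof.* Fix $t\le s$ and write $\ell=\ell(t)$ and $u=u(t)$. Consider the unconditioned variables $u(g_{ja}-t)_+$. Except with probability $\ell e^{-c\ell^{0.2}}$, none exceeds $\ell^{0.2}$. Truncating them there changes their first two moments by a relative amount $O(e^{-c\ell^{0.2}})$.

For $r=1,2$, the truncated $r$-th powers are bounded by $\ell^{0.4}$. By (B.1), their total mean is $\asymp\ell$ and their total variance is $O(\ell)$. Bernstein's inequality bounds the probability of a relative deviation $\ell^{-0.4}/4$ by $Ce^{-c\ell^{0.2}}$. The conditioned entries, and their omitted means, contribute $o(\ell^{0.6})$.

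Apply this on a grid with local spacing $c\ell^{-0.4}/u$, and interpolate using monotonicity in $t$. An interval on which $\ell$ halves contains $O(\ell^{0.4})$ grid points. Summing over these intervals proves the bound. ∎

*Proof of Lemma 2.*

**(1)** By (B.2), the summands are at most $C(\log k)^2/u^2$. Their total variance is $O(k/u^4)$. Truncation at $\theta_*$ changes the total mean by $O(\log k/u^2)$. Since $m\psi_2\asymp k/u^2$, Bernstein's inequality bounds the error, relative to $m\psi_2$, by
$$C\Big(\sqrt{L/k}+\frac{L(\log k)^2}k\Big)=o(\nu)$$
with probability at least $1-d^{-10}$. Take a union bound over $i$, $j$ and a grid of spacing $d^{-2}$, and use monotonicity in $s$. Similarly, $\|g_i^-\|^2=m/2+O(\sqrt{mL})$ for all $i$.

**(2)** For small $c$ we have $\mathbb Ee^{cT_i}=(1+O(1/m))^m\le C$. So $\Pr(T_i>y)\le Ce^{-cy}$. Both claims follow by union bounds, the second from Lemma 4 and $\ell(\theta_0)^{0.2}=L^2$.

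**(3)** Divide $[-1,s]$ into intervals $[t,t']$ on which $\ell$ halves, the first possibly shorter. The entries of a row are exchangeable, and $\sigma_b$ is symmetric in them. By Cauchy–Schwarz,
$$\Pr(\sigma_b\le t',\ g_{ib}>t-2w)\le\frac1d\Pr(\sigma_b\le t')^{1/2}\,\big\|\#\{j:g_{jb}>t-2w\}\big\|_{L^2}\le\frac Cd\,\ell(t')e^{-c\ell(t')^{0.2}}.$$
Summing over the intervals, each neuron is counted with probability at most $Ce^{-c\ell(s)^{0.2}}/d$. Rows are independent, so Chernoff's bound gives the claim with probability at least $1-d^{-10}$. Take a union bound over $i$ and dyadic values of $\ell(s)$. Monotonicity of the count in $s$ covers the other levels.

**(4)** Edges of $H$ are independent and have probability $O(L^{10}/d)$. Chernoff's bound gives the degree bound, and Markov's inequality bounds the number of exceptional columns. Two columns have three common neighbors somewhere in $H$ with probability at most $d^2m^3(CL^{10}/d)^6=o(1)$.

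By symmetry among neurons and Cauchy–Schwarz,
$$\Pr(j\text{ is exceptional and adjacent to }b)=\frac1m\,\mathbb E\big[\deg(j)\,\mathbf 1_{T_j>L^{0.9}}\big]\le\frac{e^{-cL^{0.9}}}d.\tag{C.1}$$
Condition on a column $i$ of degree at most $L^{13}$. The other columns are independent. So the probability that at least $L$ exceptional columns share a neighbor with $i$ is at most $(L^{13}e^{-cL^{0.9}})^L=o(1/d)$. Each such column shares at most two neighbors with $i$, which gives the bound $2L$. ∎
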